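# EXACT AUGMENTED LAGRANGIAN DUALITY FOR MOST RIGHT-HAND SIDES: THE SHARP RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that, under a quadratic growth condition, the quadratic augmented dual of a nonconvex program attains the primal value exactly when the program is stable of degree 2. We remove the stability hypothesis for most right-hand sides and estimate the penalty parameter. Consider an inequality-constrained problem with quadratic growth and bounded level sets, posed on a closed set that is smoothly parametrized by $d\ge2$ variables. Let the constraints be $C^k$ with $k>d$, and let the objective be $C^j$ with $2\le j\le k$, where $j\le d$ or $j+k<3d$. Among right-hand sides in a fixed cube with optimal value below a fixed level, those admitting no global saddle point at penalty parameter $r$ have measure $O(r^{-(k-d)/(2k-j)})$. This exponent is best possible. The objective is not perturbed, and no constraint qualification, uniqueness or second order condition is assumed. For $k=d$ and a $C^2$ objective the measure still tends to zero. For $C^{d-1}$ data, stability of degree 2 can fail on a set of positive measure.

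## 1. Introduction.

Let $S\subset R^n$ be closed, let $f_0,f_1,\dots,f_m$ be real functions on $R^n$, and put $f=(f_1,\dots,f_m)$. For $u\in R^m$ consider the problem

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\ \text{ over all } x\in S \text{ satisfying } f(x)\le u,$$

with optimal value $p(u)$. Writing $z_+$ for the componentwise positive part of $z$, its augmented Lagrangian is

$$L_u(x,y,r)=f_0(x)+r\,\big|(f(x)-u+y/2r)_+\big|^2-|y|^2/4r. \tag{1.1}$$

The dual problem $(\mathrm D_u)$ is to maximize $\inf_{x\in S}L_u(x,y,r)$ over $y\in R^m$ and $r>0$. We call $u$ *$r$-exact* if there are $\bar x\in S$ and $\bar y\in R^m$ such that

$$L_u(x,\bar y,r)\ge L_u(\bar x,\bar y,r)\ge L_u(\bar x,y,s)\quad\text{for all } x\in S,\ y\in R^m,\ s>0. \tag{1.2}$$

This property persists when $r$ is increased. By [13, §4] it implies $\min(\mathrm P_u)=\max(\mathrm D_u)$ and

$$p(u')\ge p(u)-\bar y\cdot(u'-u)-r|u'-u|^2\quad\text{for all } u'. \tag{1.3}$$

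The main theorem of Rockafellar [13, Thm. 5] concerns problems satisfying a quadratic growth condition. It says that $\inf(\mathrm P_u)=\max(\mathrm D_u)$ if and only if $(\mathrm P_u)$ is *stable of degree 2*, meaning that $p$ has a local $C^2$ minorant which agrees with it at $u$. Rockafellar expected most problems to have this property, but observed that criteria in terms of the data are hard to find. His own criterion [13, Thm. 6] requires a unique solution satisfying the second order sufficient conditions. Neither theorem bounds $r$.

Later work extends the theory to other augmenting functions and to cone constraints [14, §11.K], [16], and reduces the global question to local conditions at the solutions [5]. When a norm replaces the square, the relevant property is calmness; see Burke [3], Peng et al. [12] and, for mixed-integer problems, Lefebvre and Schmidt [10]. For inequality constraints calmness holds at almost every right-hand side with finite value (Clarke [4]), but it does not imply (1.3).

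The closest results are genericity theorems. Spingarn and Rockafellar [17] obtained the second order sufficient conditions for almost all problems with a $C^2$ objective and $C^n$ constraints, by perturbing the right-hand side and also adding a linear term to the objective. Drusvyatskiy, Ioffe and Lewis [7] treated semialgebraic problems under the same two perturbations. Bolte, Hochart and Pauwels [1] perturbed only the right-hand side and obtained constraint qualifications. These results give no estimate of $r$.

Here the objective is kept fixed, so the solutions may be nonisolated for every $u$. Given integers $d\ge2$ and $2\le j\le k$, we make three assumptions.

**(A1)** For some $r_0\ge 0$ the function $f_0+r_0|f_+|^2$ is bounded below on $S$ (the quadratic growth condition). For every real $b$ the set $\{x\in S\mid f_i(x)\le b,\ i=0,\dots,m\}$ is bounded.

**(A2)** Every bounded subset of $S$ is covered by finitely many sets $\phi((0,1)^d)\subset S$, where $\phi:R^d\to R^n$ is of class $C^k$. We call the maps $\phi$ *charts*; they need not be injective.

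**(A3)** $f_0$ is of class $C^j$, and $f_1,\dots,f_m$ are of class $C^k$.

Assumption (A1) holds whenever $S$ is compact. Assumption (A2) holds for $S=R^d$, for $d$-dimensional boxes, and for closed $C^k$ submanifolds of dimension at most $d$. By the Yomdin–Gromov parametrization theorem [2], it also holds if the intersection of $S$ with every closed ball is semialgebraic of dimension at most $d$. Thus $S$ may include polynomial equations and integrality conditions, and integer variables do not count toward $d$.

Fix a compact cube $U\subset R^m$ and a real number $a$, and set

$$\Omega=\{u\in U\mid p(u)\le a\},\qquad E_r=\{u\in\Omega\mid u\text{ is not } r\text{-exact}\}. \tag{1.4}$$

If $S$ is compact and $a$ is large, $\Omega$ consists of all feasible right-hand sides in $U$. Our main result (Theorem 4) is that, under (A1)–(A3), if $k>d$ and either $j\le d$ or $j+k<3d$, then

$$\operatorname{vol}E_r\le C\,r^{-\alpha},\qquad \alpha=\frac{k-d}{2k-j}. \tag{1.5}$$

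The value $j=2$ is always allowed and gives $\alpha=(k-d)/(2k-2)$. Theorem 6 shows that no larger exponent is valid. For $k=d$ we prove that $\operatorname{vol}E_r\to0$ (Theorem 5), and Example 1 shows that this fails for $C^{d-1}$ data. The qualitative statement in Theorem 5 rests on classical tools. The contribution of this paper is the rate (1.5) and its optimality, which to our knowledge are new.

Three ideas are borrowed. In §2 we touch $p$ from below by paraboloids and measure the contact set, as in the Alexandrov–Bakelman–Pucci method (cf. Savin [15]). In §3 we use Yomdin's scheme for quantitative Sard theorems [20], [21], which replaces the data on small cubes by Taylor polynomials. Yomdin's theorem controls the Jacobian, whereas here the multipliers and the Hessian of the Lagrangian must be controlled as well. The examples in §5 use staircase functions of the kind introduced by Whitney [18].

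Throughout, vol is Lebesgue outer measure and $\|\cdot\|$ is the operator norm. In §§2 and 4, $C$ denotes constants that depend on the data, $U$ and $a$, but not on $r$.

## 2. Saddle points and the penalty envelope.

Assume (A1)–(A3), and define

$$\Phi(x,c)=f_0(x)+r|(f(x)-c)_+|^2,\qquad e(c)=\inf_{x\in S}\Phi(x,c). \tag{2.1}$$

Put $r_1=2r_0+1$ and let $r\ge2r_1$. Since $|f_+|^2\le2|(f-c)_+|^2+2|c|^2$, the function $e$ is finite on $R^m$, and

$$f_0+r_1|(f-c)_+|^2\ge-C\quad\text{on } S \text{ for all } c\in U.$$

For $c\in\Omega$ we therefore have $-C\le e(c)\le a$. Moreover, $\Phi(x,c)\le a+1$ implies

$$f_0(x)\le a+1,\qquad r|(f(x)-c)_+|^2\le C. \tag{2.2}$$

By (A1), the infimum in (2.1) is attained for $c\in\Omega$, and all minimizers lie in a compact subset of $S$ independent of $r$ and $c$. We cover that subset, once and for all, by finitely many charts.

Assumption (A1) also makes $\Omega$ compact. The $r$-exact points form the projection of a closed set, so $E_r$ is a Borel set.

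Since $\Phi(x,c)=\min\{f_0(x)+r|u-c|^2\mid u\ge f(x)\}$, the function

$$\omega(c)=|c|^2/2-e(c)/2r$$

is a supremum of affine functions and hence convex. By Alexandrov's theorem there is a Borel set $A\subset\Omega$ of full measure in $\Omega$, at each point of which $e$ has a second order Taylor expansion. For $c\in A$, let $y(c)=-\nabla e(c)$, and let $\lambda(c)$ be the positive part of the largest eigenvalue of $\nabla^2e(c)$. Then $0\le\lambda\le 2r$.

If $x$ is a minimizer for $c\in A$, the differentiable function $\Phi(x,\cdot)$ majorizes $e$ and agrees with it at $c$. Consequently

$$y(c)=2r(f(x)-c)_+,\qquad e(c)=f_0(x)+|y(c)|^2/4r,\qquad |y(c)|\le C\sqrt r, \tag{2.3}$$

the last by (2.2).

**THEOREM 1.** *Under* (A1)–(A3), *for $r\ge 2r_1$ and $K>0$,*

$$\operatorname{vol}E_r\le\frac m{2r}\int_A\lambda(c)\,dc+\frac C{\sqrt r}, \tag{2.4}$$

$$\operatorname{vol}\{c\in A\mid |y(c)|_\infty>K\}\le C/K. \tag{2.5}$$

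*Proof.* Let $c\in A$, let $x$ be a minimizer, and put $y=y(c)$ and

$$u=\nabla\omega(c)=c+y/2r=c+(f(x)-c)_+.$$

By (1.1) and (2.3), $L_u(\cdot,y,r)=\Phi(\cdot,c)-|y|^2/4r$. This function is minimized at $x$, with value $f_0(x)$. Since $f(x)\le u$, we also have $L_u(x,y',s)\le f_0(x)$ for all $y'$ and $s>0$. Thus $u$ is $r$-exact.

Since $u\ge c$, we have $p(u)\le a$. Hence either $u\in\Omega\setminus E_r$, or $u$ lies outside $U$ but within distance $C/\sqrt r$ of it. It follows that

$$\operatorname{vol}E_r\le\operatorname{vol}\Omega-\operatorname{vol}\nabla\omega(A)+C/\sqrt r.$$

The absolutely continuous part of the Monge–Ampère measure of a convex function $\omega$ has density $\det\nabla^2\omega$ [11, §4]. Therefore

$$\operatorname{vol}\nabla\omega(A)\ge\int_A\det\nabla^2\omega\ge\int_A(1-\lambda/2r)^m\ge\operatorname{vol}\Omega-\frac m{2r}\int_A\lambda.$$

This proves (2.4).

The function $e$ is locally Lipschitz and nonincreasing in each variable. A line parallel to a coordinate axis meets $\Omega$ in an interval, on which $-C\le e\le a$. By Fubini's theorem $\int_Ay_i\le C$ for each $i$, and (2.5) follows. ∎

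To estimate $\lambda$, choose for each $c\in A$ a minimizer $x=\phi(\xi)$, where $\phi$ is one of the fixed charts and $\xi\in(0,1)^d$. Write

$$F_i=f_i\circ\phi,\qquad I=\{i\ge1\mid F_i(\xi)\ge c_i\},\qquad F_I=(F_i)_{i\in I}.$$

The point $\xi$ is an interior minimizer of $\Phi(\phi(\cdot),c)$. Hence, with $y=y(c)$, we have $y_i=0$ for $i\notin I$ and

$$F_I(\xi)-c_I=y_I/2r,\qquad \nabla F_0(\xi)+\sum_{i\in I}y_i\nabla F_i(\xi)=0. \tag{2.6}$$

Put $W=\nabla^2F_0(\xi)+\sum_{i\in I}y_i\nabla^2F_i(\xi)$.

**THEOREM 2.** *In this setting, $\lambda(c)=0$ if $I$ is empty. Otherwise*

$$\lambda(c)\le\|Z^TWZ\| \tag{2.7}$$

*for every right inverse $Z$ of the Jacobian $DF_I(\xi)$.*

*Proof.* If $I$ is empty, then $e(c+v)\le f_0(x)=e(c)$ for small $v$, and so $\lambda(c)=0$.

Otherwise put $z=Zv_I$. For small $v$ we have $F_i(\xi+z)<c_i+v_i$ for $i\notin I$. Therefore

$$e(c+v)\le F_0(\xi+z)+r\sum_{i\in I}\big(F_i(\xi+z)-c_i-v_i\big)^2.$$

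For $i\in I$,

$$F_i(\xi+z)-c_i-v_i=y_i/2r+\tfrac12z\cdot\nabla^2F_i(\xi)z+o(|v|^2).$$

Also $\nabla F_0(\xi)\cdot z=-y\cdot v$ by (2.6). Using (2.3), we obtain

$$e(c+v)\le e(c)-y\cdot v+\tfrac12z\cdot Wz+o(|v|^2),$$

which gives (2.7). ∎

## 3. A Sard-type estimate for stationary pairs.

Let $G_0$ and $G=(G_1,\dots,G_l)$ be of class $C^2$ near $Q=[0,1]^d$, and let $\delta>0$. A pair $(\xi,\eta)\in Q\times[-1,1]^l$ is *stationary* if

$$\nabla G_0(\xi)+\sum_i\eta_i\nabla G_i(\xi)=0.$$

A stationary pair is *$\delta$-regular* if $DG(\xi)$ has a right inverse $Z$ with

$$\Big\|Z^T\Big(\nabla^2G_0(\xi)+\sum_i\eta_i\nabla^2G_i(\xi)\Big)Z\Big\|\le1/\delta. \tag{3.1}$$

Let $\Sigma$ be the set of values $G(\xi)$ at stationary pairs that are not $\delta$-regular.

We use the following standard facts; see [6] for (a) and (b), and [19], [21, Ch. 5] for (c). A family of sets is called semialgebraic if its total space, parameters included, is semialgebraic.

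(a) A semialgebraic map has a semialgebraic section over its image. A semialgebraic function on a cube is $C^1$ off a closed null set.

(b) The members of a semialgebraic family have a bounded number of connected components. Their boundaries form a semialgebraic family of sets of less than full dimension.

(c) For a semialgebraic family of subsets of $R^l$ of dimension less than $l$, the $\varepsilon$-neighborhood of any member meets a fixed cube in volume at most $C\varepsilon$. Here $C$ depends only on the family and the cube.

**THEOREM 3.** *Divide $Q$ into $N^d$ congruent cubes. Suppose that on each of them there are polynomials $P_0,\dots,P_l$ of degree less than $k$ such that*

$$|\partial^\beta(G_i-P_i)|\le\delta N^{|\beta|}\quad\text{for } |\beta|\le2,\ i=0,\dots,l. \tag{3.2}$$

*Then for every cube $Y\subset R^l$,*

$$\operatorname{vol}\{v\in Y\mid \operatorname{dist}_\infty(v,\Sigma)\le\delta\}\le CN^d\delta, \tag{3.3}$$

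*where $C$ depends only on $d,l,k$ and $Y$.*

*Proof.* Stationarity and (3.1) are invariant under translations and dilations of $\xi$. By treating the small cubes separately, we may assume $N=1$.

Put $P=(P_1,\dots,P_l)$ and $\Lambda=P_0+\eta\cdot P$. There is $b\ge1$, depending only on $d$ and $l$, with the following property. On $Q\times[-1,1]^l$, the differences $G-P$ and $DG-DP$, as well as the gradient and Hessian in $\xi$ of $G_0+\eta\cdot G-\Lambda$, have norm at most $b\delta$.

Let $\varepsilon=1/(8b)$. Let $B$ be the set of $(\xi,\eta)\in Q\times[-1,1]^l$ such that $|\nabla_\xi\Lambda|\le b\delta$ and there is **no** matrix $Z$ satisfying

$$DP(\xi)Z=\mathrm{Id},\qquad\|Z\|\le\varepsilon/\delta,\qquad\|Z^T\nabla_\xi^2\Lambda\,Z\|\le\varepsilon/\delta. \tag{3.4}$$

Every stationary pair that is not $\delta$-regular belongs to $B$. Indeed, stationarity gives $|\nabla_\xi\Lambda|\le b\delta$. If $Z$ satisfied (3.4), then $\|DG\,Z-\mathrm{Id}\|\le1/8$, and $Z(DG\,Z)^{-1}$ would be a right inverse of $DG$. For this right inverse the left side of (3.1) would be at most $4(\varepsilon+b\varepsilon^2)/\delta\le1/\delta$.

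Thus $\Sigma$ lies within distance $b\delta$ of

$$V=\{P(\xi)\mid(\xi,\eta)\in B\}.$$

The sets $B$ and $V$ belong to fixed semialgebraic families, whose parameters are $\delta$ and the coefficients of the $P_i$. By (a), we can choose $(\xi(v),\eta(v))\in B$ with $P(\xi(v))=v$, semialgebraically in $v\in V$ and the parameters. Define

$$q(v)=\nabla_\xi\Lambda(\xi(v),\eta(v))/(b\delta).$$

All coordinates of $\xi$, $\eta$ and $q$ have absolute value at most 1.

Suppose $V$ contains a cube of side $s$, and let $\psi$ be one of these coordinates. By (b), on each line parallel to an axis the level sets of $\psi$ have a bounded number of components. The one-dimensional area formula and Fubini's theorem then bound the integral of $|\partial_i\psi|$ over the cube by $Cs^{l-1}$. Hence there is an interior point of the cube near which $\xi,\eta,q$ are $C^1$ and at which

$$\|D\xi\|+\|D\eta\|+\|Dq\|\le C_*/s. \tag{3.5}$$

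Here $C_*$ depends only on $d,l,k$.

At this point put $Z=D\xi$. Differentiating $P(\xi(v))=v$ and the definition of $q$ gives

$$DP\,Z=\mathrm{Id},\qquad\nabla^2_\xi\Lambda\,Z+DP^TD\eta=b\delta\,Dq.$$

Multiplying the second identity by $Z^T$, we find

$$Z^T\nabla^2_\xi\Lambda\,Z=b\delta\,Z^TDq-D\eta. \tag{3.6}$$

If $s=2C_*\delta/\varepsilon$, then (3.5) and (3.6) imply (3.4), contrary to the definition of $B$.

So $V$ contains no cube of side $2C_*\delta/\varepsilon$. Every point of $V$, and hence every point of $\Sigma$, is therefore within distance $C\delta$ of the boundary of $V$. Facts (b) and (c) now give (3.3). ∎

## 4. Duality for most right-hand sides.

**THEOREM 4.** *Suppose* (A1)–(A3) *hold, with $k>d\ge2$ and $2\le j\le k$, and suppose that $j\le d$ or $j+k<3d$. Then there is a constant $C$ such that*

$$\operatorname{vol}E_r\le C\,r^{-\alpha}\quad\text{for all } r>0,\qquad\text{where }\alpha=\frac{k-d}{2k-j}. \tag{4.1}$$

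*Proof.* Since $\Omega$ is bounded, it suffices to consider $r\ge2r_1$. We shall show that for every integer $N\ge1$,

$$\operatorname{vol}\{c\in A\mid\lambda(c)>(m+1)N^{2k-j}\}\le CN^{d-k}, \tag{4.2}$$

with $C$ independent of $N$ and $r$.

This implies the theorem. Indeed, (4.2) gives $\operatorname{vol}\{\lambda>t\}\le Ct^{-\alpha}$ for all $t>0$. Our hypotheses imply $j<2d$, so $\alpha<1/2$. Since $\lambda\le2r$, we obtain $\int_A\lambda\le Cr^{1-\alpha}$, and (4.1) follows from (2.4).

In proving (4.2) we may assume

$$2r>(m+1)N^{2k-j}, \tag{4.3}$$

since otherwise the set is empty. There are finitely many charts and index sets. We therefore consider only those points $c$ of the set in (4.2) that correspond to one chart $\phi$ and one index set $I$. By Theorem 2, $I$ is nonempty.

Set

$$K_N=N^{k-j},\qquad\delta_N=C_0N^{-k}.$$

By Taylor's theorem we can fix $C_0\ge1$ such that, for every $N$, the functions $F_0/K_N,F_1,\dots,F_m$ satisfy (3.2) with $\delta=\delta_N$.

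*Small multipliers.* Suppose $|y(c)|_\infty\le K_N$. Take

$$G_0=F_0/K_N,\qquad G=F_I,\qquad\eta=y_I/K_N.$$

The pair $(\xi,\eta)$ is stationary by (2.6). It is not $\delta_N$-regular, since otherwise Theorem 2 would give $\lambda(c)\le K_N/\delta_N\le N^{2k-j}$. Furthermore, (2.6) and (4.3) give

$$|c_I-G(\xi)|_\infty\le K_N/2r\le\delta_N.$$

By Theorem 3 and Fubini's theorem, these points $c$ form a set of measure at most $CN^d\delta_N\le CN^{d-k}$.

*Large multipliers, $j\le d$.* By (2.5), the points with $|y(c)|_\infty>K_N$ have measure at most $CN^{j-k}\le CN^{d-k}$. This proves (4.2) when $j\le d$.

*Large multipliers, $j>d$ and $j+k<3d$.* Here $k<2d<2j$. We exchange the objective with the constraint that has the largest multiplier.

Fix $i\in I$ and an integer $\nu\ge1$, and put $K=2^\nu K_N$. Consider the points $c$ for which

$$K/2<y_i=|y|_\infty\le K.$$

Define $\theta=2^{-3\nu/(2j-k)}N$, so that

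$$K^3\theta^{2j-k}=N^{2k-j}. \tag{4.4}$$

We claim that these points have measure at most

$$C\theta^{d-j}/K=CN^{d-k}\,2^{-\nu(3d-j-k)/(2j-k)}. \tag{4.5}$$

Summation over $i$ and $\nu$ will then complete the proof of (4.2).

If $\theta<1$, the claim follows from (2.5), because $d<j$. Otherwise let $N'=\lfloor\theta\rfloor$, $K'=K_{N'}$ and $\delta'=\delta_{N'}$. Note that $1\le K'\le K_N<y_i$. With $J=I\setminus\{i\}$, take

$$G_0=F_i,\qquad G=(F_0/K',F_J),\qquad\eta=(K',y_J)/y_i.$$

Then $G_0+\eta\cdot G=(F_0+y_I\cdot F_I)/y_i$, so $(\xi,\eta)$ is stationary.

Suppose this pair were $\delta'$-regular, with right inverse $Z'$. Define

$$Tv=(-y_I\cdot v/K',\,v_J)\quad\text{for } v\in R^I,\qquad Z=Z'T.$$

Then $DF_J\,Zv=v_J$ and $\nabla F_0\cdot Zv=-y_I\cdot v$. By (2.6) it follows that $\nabla F_i\cdot Zv=v_i$, so $Z$ is a right inverse of $DF_I(\xi)$. Since $\|T\|^2\le(m+1)(K/K')^2$, Theorem 2 and (4.4) would give

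$$\lambda(c)\le\frac{(m+1)K^3}{K'^2\delta'}\le(m+1)K^3N'^{\,2j-k}\le(m+1)N^{2k-j}.$$

This contradicts the choice of $c$. Hence $G(\xi)$ belongs to the set $\Sigma$ of §3, formed with $\delta=\delta'$.

By (4.3) and (4.4), $2r>(m+1)K^3/(K'^2\delta')$. Together with (2.3) and (2.6), this yields

$$\big|(e(c)/K',c_J)-G(\xi)\big|_\infty\le\max\Big\{\frac{mK^2}{4rK'},\ \frac K{2r}\Big\}\le\delta'.$$

Let $\Psi(c)$ be the vector obtained from $c$ by replacing $c_i$ with $e(c)/K'$. For $c\in\Omega$ it lies in a fixed cube. By Theorem 3, applied with $N'$, the map $\Psi$ sends the points under consideration into a Borel set $H$ with $\operatorname{vol}H\le CN'^{\,d-k}$.

On each line parallel to the $i$th axis, $e$ is monotone and locally Lipschitz. The one-dimensional change of variables formula therefore gives

$$\frac K{2K'}\operatorname{vol}\{c\in A\mid y_i(c)>K/2,\ \Psi(c)\in H\}\le\operatorname{vol}H.$$

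So the points in question have measure at most $CN'^{\,d-k}K'/K=CN'^{\,d-j}/K$. Since $N'\ge\theta/2$, this proves the claim. ∎

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4, there is $C$ with the following property. For each $\varepsilon\in(0,1)$ and every $u\in\Omega$ outside a set of measure at most $\varepsilon$, the problem $(\mathrm P_u)$ is stable of degree 2 and*

$$\min(\mathrm P_u)=\max_{y\in R^m}\ \inf_{x\in S}L_u(x,y,r)\qquad\text{for all } r\ge C\varepsilon^{-(2k-j)/(k-d)}.$$

*Proof.* Apply (4.1), together with (1.2) and (1.3). ∎

**COROLLARY 4.2.** *Suppose* (A1) *holds and* (A2), (A3) *hold for $j=2$ and every $k$. Then $\operatorname{vol}E_r=O(r^{-\alpha'})$ for every $\alpha'<1/2$.*

*Proof.* Let $k\to\infty$ in Theorem 4. ∎

The bound $1/2$ cannot be exceeded. For $S=\{0,1\}$, $f_0(x)=-x$ and $f_1(x)=x$, inequality (1.3) at $u\in(0,1)$ forces $\bar y=0$ and $r(1-u)^2\ge1$.

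At $k=d$ the exponent in (4.1) vanishes, but the qualitative conclusion remains.

**THEOREM 5.** *Suppose* (A1)–(A3) *hold with $j=2$ and $k=d\ge2$. Then $\operatorname{vol}E_r\to0$ as $r\to\infty$. In particular, for almost every $u$ such that $(\mathrm P_u)$ is feasible, the problem is stable of degree 2 and $L_u$ has a global saddle point.*

*Proof.* Let $\Gamma$ be the set of $c\in R^m$ such that, for one of the fixed charts and some nonempty $I$, the vector $c_I$ is a critical value of $F_I$ on the closed cube $Q$. The set $\Gamma$ is closed. It is null by Sard's theorem, since $F_I$ is of class $C^d$.

Let $\varepsilon>0$, and let $c\in A$ be at distance at least $\varepsilon$ from $\Gamma$, with $I$ nonempty. By (2.3) and (2.6), once $r$ is large (depending on $\varepsilon$ but not on $c$), $F_I(\xi)$ is at distance at least $\varepsilon/2$ from the critical values of $F_I$ on $Q$. By compactness, $DF_I(\xi)$ then has a right inverse $Z$ bounded in terms of $\varepsilon$. The multiplier $y_I=-Z^T\nabla F_0(\xi)$ is bounded in the same way.

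Theorem 2 thus bounds $\lambda(c)$ independently of $r$. From (2.4) we obtain

$$\limsup_{r\to\infty}\operatorname{vol}E_r\le m\operatorname{vol}\{c\in U\mid\operatorname{dist}(c,\Gamma)<\varepsilon\}.$$

The right side tends to zero with $\varepsilon$. The last assertion follows by taking countably many $U$ and $a$. ∎

## 5. Sharpness of the exponent and of the smoothness assumption.

In this section $n=d$, $S=Q=[0,1]^d$, $U=[0,1]^m$ and $a=0$. Assumption (A1) holds by compactness, and (A2) holds with the single chart $\phi(\xi)=(\sin^2 2\pi\xi_i)_{i=1}^d$. We give the constructions for $m=1$. For larger $m$, take $f_2=\dots=f_m=0$.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ that has compact support in $(0,1)$ and equals 1 on $[1/4,3/4]$. For a cube $D\subset R^q$, its *core* $D'$ is the concentric cube of half the side. Let $\chi_D$ be the product of $q$ copies of $\chi$, transported affinely to $D$. It is supported inside $D$ and equals 1 on $D'$.

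Fix an integer $M\ge2$. The *cell* of level 0 is $[0,1]^q$. The cells of level $\nu$ are obtained by dividing the core of each cell of level $\nu-1$ into $M^q$ congruent cubes, labeled $0,\dots,M^q-1$. They have side $(2M)^{-\nu}$. Define

$$w^q_\nu=\sum_{\mu=1}^\nu M^{-q\mu}\sum_{D\text{ of level }\mu}\operatorname{label}(D)\,\chi_D. \tag{5.1}$$

Then $0\le w_\nu^q\le1-M^{-q\nu}$. The function $w_\nu^q$ is constant on the core of each cell of level $\nu$, and each value $iM^{-q\nu}$, $0\le i<M^{q\nu}$, occurs on exactly one such core. For integers $\ell\ge1$,

$$\|w^q_\nu\|_{C^\ell}\le C\sum_{\mu=1}^\nu M^{-q\mu}(2M)^{\ell\mu}\le C\,2^{\ell\nu}M^{(\ell-q)_+\nu}. \tag{5.2}$$

Here and below, $C$ may depend on $M$ but not on $\nu$.

**THEOREM 6.** *Let $m\ge1$, $k>d\ge2$ and $2\le j\le k$. For every $\alpha'>(k-d)/(2k-j)$ there is a problem on $S=[0,1]^d$, with $f_0\in C^j$ and $f_1,\dots,f_m\in C^k$, such that*

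$$\limsup_{r\to\infty}r^{\alpha'}\operatorname{vol}E_r=+\infty.$$

*Proof.* We construct one block for each $\nu\ge1$ and then place the blocks in disjoint cubes.

*The block.* Put

$$N=M^{d\nu},\qquad\kappa=M^{-(d-j)_+\nu}.$$

Let $\nu'=\nu$ if $j<d$, and $\nu'=0$ if $j\ge d$. Put $h=M^{-(d-1)\nu'}$, and note that $h\le\kappa$.

For $\zeta=(\zeta_1,\zeta')\in R\times R^{d-1}$ define

$$\begin{aligned}
\tau(\zeta)&=\chi_{[3/8,5/8]}(\zeta_1)\,\chi_{[0,1]^{d-1}}(\zeta'),\\
\sigma(\zeta)&=\chi(\zeta_1)\,w^{d-1}_{\nu'}(\zeta'),\\
\rho(\zeta)&=\chi_{[1/4,3/4]}(\zeta_1)\sum_D\chi_{D'}(\zeta'),
\end{aligned}$$

where the sum runs over the cells of level $\nu'$ in dimension $d-1$. These functions are supported inside the unit cube. Wherever $\rho>0$, we have $\sigma\in h\mathbb Z$. For each integer $i$ with $0\le i<1/h$, there is a point at which $\tau=\sigma=ih$ and $\rho=1$. By (5.2), the $C^j$ norms of $\tau$, $\sigma$ and $h^2\rho$ are at most $C2^{j\nu}$.

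Transport $\tau,\sigma,\rho$ to the core of every cell of level $\nu$ in dimension $d$, and extend them by zero, keeping their names. Set

$$s=Nw^d_\nu+\tau,\qquad B=(\tau-\sigma)^2+h^2(1-\rho).$$

Then $0\le s\le N$, $s$ vanishes outside $Q'$, and

$$B\ge\operatorname{dist}^2(s,h\mathbb Z). \tag{5.3}$$

Indeed, if $\rho=0$ then $B\ge h^2$, and if $\rho>0$ then $Nw_\nu^d+\sigma\in h\mathbb Z$. Moreover, every multiple of $h$ in $[0,N)$ is the value of $s$ at some point of $Q'$ where $B=0$.

Define

$$g_1=s+N\chi_Q,\qquad g_0=-\kappa g_1+\chi_QB.$$

Both functions are supported inside $Q$, and they have the following properties.

(i) $0\le g_1\le2N$ and $g_0\ge-\kappa g_1$.

(ii) Where $g_1>N$, we have $g_0\ge\psi(g_1)$, with $\psi(v)=-\kappa v+\operatorname{dist}^2(v,h\mathbb Z)$. The function $\psi$ is nonincreasing, because $h\le\kappa$.

(iii) Every multiple of $h$ in $[N,2N)$ is the value of $g_1$ at some point where $g_0=-\kappa g_1$.

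The cores of level $\nu$ have side $(2M)^{-\nu}/2$. Using (5.2), we find

$$\|g_1\|_{C^k}\le C(2M)^{k\nu},\qquad\kappa\|g_1\|_{C^j}\le C(2M)^{j\nu},\qquad\|B\|_{C^j}\le C(8M)^{j\nu}. \tag{5.4}$$

*Assembly.* Transport $g_0$ and $g_1$ to the cube $[2^{-\nu},2^{1-\nu}]^d$, and multiply them respectively by

$$\gamma_\nu=(32M)^{-j\nu},\qquad\delta_\nu=(64M)^{-k\nu}.$$

Let $f_0$ and $f_1$ be the sums of these functions over $\nu$. By (5.4), the sums converge in $C^j$ and $C^k$ respectively. Both functions vanish at the origin, so $\Omega=U$.

Put $a_\nu=\delta_\nu N$ and $b_\nu=\gamma_\nu\kappa N$. Explicitly,

$$b_\nu=\big(32^{j}M^{(j-d)_+}\big)^{-\nu},\qquad\frac{b_\nu}{a_\nu}=\big(64^k\,32^{-j}M^{k-\max\{j,d\}}\big)^\nu.$$

Thus $b_\nu$ is at least halved, and $b_\nu/a_\nu$ is at least doubled, when $\nu$ increases by one.

Let $u\in[a_\nu,2a_\nu]$, and let $x$ be feasible for $(\mathrm P_u)$. By (i):

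- If $x$ lies in a block $\mu<\nu$, then $f_0(x)\ge-(b_\mu/a_\mu)u\ge-b_\nu$.
- If $x$ lies in a block $\mu>\nu$, then $f_0(x)\ge-2b_\mu\ge-b_\nu$.
- If $x$ lies in no block, or lies in block $\nu$ with $g_1\le N$, then again $f_0(x)\ge-b_\nu$.

Since $-b_\nu=\gamma_\nu\psi(N)$, properties (ii) and (iii) give

$$\begin{aligned}
p(\delta_\nu v)&\ge\gamma_\nu\psi(v)&&\text{for } v\in[N,2N],\\
p(\delta_\nu v)&\le-\gamma_\nu\kappa v&&\text{for } v\in h\mathbb Z\cap[N,2N).
\end{aligned} \tag{5.5}$$

*The lower bound.* Suppose $ih$ and $(i+1)h$ lie in $[N,2N)$, and suppose $u=\delta_\nu(i+t)h$ is $r$-exact, where $1/4\le t\le3/4$. Apply (1.3) at $\delta_\nu ih$ and at $\delta_\nu(i+1)h$, and average with weights $1-t$ and $t$. The multiplier cancels, and (5.5) yields

$$r\,t(1-t)\,\delta_\nu^2h^2\ge\gamma_\nu h^2\min\{t,1-t\}^2.$$

Hence $r\ge\gamma_\nu/(3\delta_\nu^2)$. For $r_\nu=\gamma_\nu/(4\delta_\nu^2)$, it follows that

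$$\operatorname{vol}E_{r_\nu}\ge(N/h-1)\,\delta_\nu h/2\ge a_\nu/4.$$

Finally, $r_\nu\to\infty$ and

$$\lim_{\nu\to\infty}\frac{\log(1/a_\nu)}{\log r_\nu}=\frac{k\log(64M)-d\log M}{2k\log(64M)-j\log(32M)}.$$

The right side tends to $(k-d)/(2k-j)$ as $M\to\infty$. Choosing $M$ so that it is less than $\alpha'$ proves the theorem. ∎

The following example shows that the smoothness of the constraints in Theorem 5 cannot be lowered by one, even if the objective is as smooth as the constraints.

*Example 1.* For each $d\ge2$ there are $f_0,f_1\in C^{d-1}$ such that $(\mathrm P_u)$ fails to be stable of degree 2 for all $u$ in a subset of $(0,1)$ of measure at least $5/8$.

Take $M=2^{d+2}$ and $N_\nu=M^{d\nu}$. The terms of level $\mu$ in (5.1), with $q=d$, have $C^{d-1}$ norm at most $C8^{-\mu}$. Hence $w^d_\nu$ converges in $C^{d-1}$ to a function $w$, which maps $Q$ onto $[0,1]$. On the core of level $\nu$ where $w^d_\nu=i/N_\nu$, we have

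$$i/N_\nu\le w\le(i+1)/N_\nu.$$

Call the corresponding cell *marked* if $2^{\nu+3}$ divides $i$. Define

$$f_1=w,\qquad f_0=-w-\sum_{\nu\ge1}N_\nu^{-1}\sum_{D\text{ marked, of level }\nu}\chi_{D'}.$$

This series also converges in $C^{d-1}$. Clearly $p(u)\le-u$ on $[0,1]$.

Remove from $(0,1)$ the intervals $[i/N_\nu,(i+3)/N_\nu]$ belonging to the marked cells. The remaining set $E$ has measure at least $1-\sum_{\nu\ge1}3\cdot2^{-\nu-3}=5/8$.

Let $u\in E$, and let $x$ be feasible. If $x$ lies in no marked core, then $f_0(x)=-w(x)\ge-u$. Otherwise consider the marked core of lowest level $\nu$ containing $x$, with index $i$. Then $u\ge w(x)\ge i/N_\nu$, and therefore $u>(i+3)/N_\nu$. On the other hand,

$$f_0(x)\ge-(i+1)/N_\nu-2/N_\nu>-u.$$

Thus $p(u)=-u$ on $E$.

If $(\mathrm P_u)$ were stable of degree 2 at some $u\in E$, the $C^2$ minorant would have slope $-1$ at $u$. For some $r\ge0$ we would then have

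$$p(u')\ge-u'-r(u'-u)^2\quad\text{for all } u' \text{ near } u. \tag{5.6}$$

For each $\nu$, take the marked cell of level $\nu$ with the largest index $i$ such that $i/N_\nu\le u$, and let $u'$ be the value of $w$ at its center. Then

$$|u'-u|\le2^{\nu+3}/N_\nu,\qquad p(u')\le-u'-1/N_\nu.$$

For large $\nu$, (5.6) would give $r\ge N_\nu/4^{\nu+3}$, which tends to infinity. This is impossible.

*Remark.* Theorems 4 and 6 determine the best exponent when $k>d\ge 2$ and either $j\le d$ or $j+k<3d$. In particular, if all the data are $C^k$ with $d<k<3d/2$, it is $1-d/k$. When $j>d$ and $j+k\ge3d$, Theorem 4 applies with $j$ lowered to $d$, and Theorem 6 applies as stated. The best exponent then lies between $(k-d)/(2k-d)$ and $(k-d)/(2k-j)$, and we have not determined it. The proofs use the monotonicity of $p$, so they do not cover perturbed equality constraints. Unperturbed equations may be included in $S$ whenever (A2) holds.

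## REFERENCES

[1] J. Bolte, A. Hochart and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[2] D. Burguet, *A proof of Yomdin–Gromov's algebraic lemma*, Israel J. Math., 168 (2008), pp. 291–316. See also [8] and [9].

[3] J. V. Burke, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493–497.

[4] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[5] M. V. Dolgopolik, *Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle*, Math. Program., 166 (2017), pp. 297–326.

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

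[8] M. Gromov, *Entropy, homology and semialgebraic geometry*, Astérisque, 145–146 (1987), pp. 225–240.

[9] R. Cluckers, J. Pila and A. Wilkie, *Uniform parameterization of subanalytic sets and diophantine applications*, arXiv:1605.05916.

[10] H. Lefebvre and M. Schmidt, *Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization*, preprint, Optimization Online, 2024.

[11] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math., 128 (1997), pp. 153–179.

[12] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán and J.-C. Yao, *Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation*, arXiv:2612.34844, 2026.

[13] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12 (1974), pp. 268–285.

[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

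[15] O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations, 32 (2007), pp. 557–578.

[16] A. Shapiro and J. Sun, *Some properties of the augmented Lagrangian in cone constrained optimization*, Math. Oper. Res., 29 (2004), pp. 479–491.

[17] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[19] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math., 159 (1993), pp. 177–184.

[20] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
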